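# The sharp inertia threshold for a proximal point exponential penalty method in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial iteration

$$\frac{u^k-u^{k-1}-\alpha(u^{k-1}-u^{k-2})}{\lambda_k}\in-\partial_{\varepsilon_k}f(u^k,r_k)+\nu^k,$$

where $f(\cdot,r)$ is the exponential penalty function of a linear program with a nonempty bounded optimal set. For $\alpha=0$, Alvarez and Cominetti proved convergence to an optimal solution for every $r_k\to0$, provided that $\sum\lambda_k=\infty$ and $\sum\lambda_k(\varepsilon_k+\|\nu^k\|)<\infty$. We show that their theorem holds for $\alpha\in[0,1)$ if and only if $\alpha\le1/3$. For each $\alpha\in(1/3,1)$ we construct a linear program on which, for any stepsizes $\lambda_k\to\infty$, a suitable sequence $r_k\to0$ prevents convergence of the exact method from an open set of starting data. With a constant stepsize, in contrast, the exact method converges for all $\alpha\in[0,1)$. The construction also shows that the Alvarez–Attouch bound $1/3$ for the inertial proximal algorithm with variable stepsizes cannot be increased, even for smooth strongly convex functions.

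**Key words.** proximal point – inertia – exponential penalty – linear programming

## 1. Introduction and main results

Let $A$ be an $m\times n$ matrix with rows $A_i$, and suppose that the optimal set $S(P)$ of

$$\min_{x\in\mathbb R^n}\{c^{\mathrm T}x: Ax\le b\}\tag{P}$$

is nonempty and bounded. For $r>0$ put

$$f(x,r)=c^{\mathrm T}x+r\sum_{i=1}^m\exp[(A_ix-b_i)/r].$$

By [9], the function $f(\cdot,r)$ has a unique minimizer $x(r)$, and $x(r)$ tends to a point $x^*\in S(P)$ as $r\to0$.

Alvarez and Cominetti [4] showed that one inexact proximal step per value of $r$ is enough to solve (P), however the penalty parameter is sent to zero. We determine how much momentum can be added to their method without losing this freedom. Given $\alpha\in[0,1)$ and a starting pair $(u^{-1},u^0)$, consider

$$\frac{u^k-u^{k-1}-\alpha(u^{k-1}-u^{k-2})}{\lambda_k}\in-\partial_{\varepsilon_k}f(u^k,r_k)+\nu^k,\qquad k\ge1,\tag{IPE}$$

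where $\lambda_k,r_k>0$, $\varepsilon_k\ge0$, and $\partial_\varepsilon$ is the $\varepsilon$-subdifferential in $x$. The hypotheses of [4, Theorem 1], which treats $\alpha=0$, are

(a) $r_k\to0$,

(b) $\sum\lambda_k=\infty$,

(c) $\sum\lambda_k(\varepsilon_k+\|\nu^k\|)<\infty$.

The method is *exact* if $\varepsilon_k=0$ and $\nu^k=0$ for all $k$. We say that it *fails* if $u^k$ has no limit for all starting pairs in some nonempty open set.

**Theorem 1.** *Let $1/3<\alpha<1$.*

(i) *For every $\eta>0$ there are a strictly feasible linear program with a nonempty bounded optimal set, and a periodic sequence $a_k\in[1,1+\eta]$, such that the exact method fails whenever $\lambda_k\to\infty$ and $r_k=a_k/\ln\lambda_k$ for all large $k$.*

(ii) *There are a strictly feasible linear program with a unique optimal solution, and a periodic sequence $\lambda_k>0$, such that the exact method fails for every $r_k\to0$.*

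*Both programs can be chosen with $O((\alpha-1/3)^{-2})$ variables as $\alpha\downarrow1/3$.*

Conditions (a)–(c) hold in both parts. In (i) the oscillation takes place inside the optimal set, while in (ii) the iterates have non-optimal cluster points.

The inertial proximal iteration for a single convex function with minimizers was analyzed by Alvarez [2], whose result gives convergence for every $\alpha\in[0,1)$ when the stepsizes are nondecreasing. Part (i) allows such stepsizes, growing as slowly as one wishes. The failure there is therefore caused by the penalty parameter, although its relative fluctuation is at most $\eta$. Without inertia, convergence for arbitrary penalty parameters is also known for the steepest descent flow [5] and for more general penalties [8]. Inertial penalty schemes such as those in [7] are analyzed under summability conditions that couple the penalty parameters with the stepsizes.

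Our second result shows that the range of $\alpha$ in Theorem 1 is the largest possible, that the program must depend on $\alpha$, and that the stepsizes must vary.

**Theorem 2.** *Suppose that $S(P)$ is nonempty and bounded, and let $u^k$ satisfy (IPE) and* (a)–(c). *Then $u^k$ converges to a point of $S(P)$ in each of the following cases:*

(i) *$0\le\alpha\le1/3$;*

(ii) *the method is exact and $0\le\alpha\le\bar\alpha$, where $\bar\alpha>1/3$ is a constant depending only on $A$;*

(iii) *the method is exact, $\lambda_k$ is constant and $0\le\alpha<1$.*

The number $1/3$ is familiar from the work of Alvarez and Attouch [3]. They proved convergence for a fixed maximal monotone operator having a zero, with $\alpha<1/3$ and arbitrary stepsizes bounded away from zero. For such operators a slow plane rotation shows that the bound cannot be increased. A rotation is not a gradient, however, and in view of [2] one might expect a better bound for minimization problems. Our construction rules this out. We write $\operatorname{prox}_\varphi(y)$ for the minimizer of $\varphi+\frac12\|\cdot-y\|^2$.

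**Theorem 3.** *For every $\alpha\in(1/3,1)$ there are a strongly convex function $\Phi$ with Lipschitz gradient on some $\mathbb R^n$, a periodic sequence $\lambda_k>0$, and a starting point $u^{-1}=u^0$, such that the sequence*

$$u^k=\operatorname{prox}_{\lambda_k\Phi}\big(u^{k-1}+\alpha(u^{k-1}-u^{k-2})\big)$$

*is unbounded.*

The examples imitate a slow rotation along a chain of quarter circles, each of which enters a new dimension. Such a chain is a self-contracted curve in the sense of [10], and it can be followed by projecting onto nested cones. Turning nested convex sets into sublevel sets is a classical device; see [6] for many counterexamples built in this way. The proof of Theorem 2 starts from the energy of [3]. Since the functions $f(\cdot,r_k)$ need not have a common minimizer, we modify this energy along the subspaces determined by the rows of $A$. This step is in the spirit of the boundedness theorems for products of projections in [1, 12].

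## 2. Proof of Theorems 1 and 3: divergence

Throughout this section $\alpha\in(1/3,1)$, so that $\beta:=\alpha/(1-\alpha)>1/2$. We denote by $P_C$ the projection onto a closed convex set $C$. The *period map* of a list $R_0,\dots,R_{T-1}$ of self-maps of $\mathbb R^n$ is the map $(v^{-2},v^{-1})\mapsto(v^{T-2},v^{T-1})$ defined by

$$v^l=R_l(\hat v^l),\qquad \hat v^l=(1+\alpha)v^{l-1}-\alpha v^{l-2},\qquad 0\le l\le T-1.$$

### 2.1. An unstable cycle of nested projections

**Proposition 1.** *There exist $n$, a vector $w\in\mathbb R^n$ of norm $\sqrt2$, and polyhedral cones*

$$C_0\supset C_1\supset\dots\supset C_{T-2}=\mathbb R_+w\supset C_{T-1}=\{0\}$$

*such that the period map of $P_{C_0},\dots,P_{C_{T-1}}$ sends $(w,0)$ to $(Gw,0)$ with $G>2$. One can take $n=O((\alpha-1/3)^{-2})$ as $\alpha\downarrow1/3$.*

*Proof.* For an integer $N\ge2$ put $\theta=\pi/(2N)$ and

$$\Gamma=\cos^N\theta\,\big[1+\beta(N-1-\beta)\tan^2\theta\big]=1+\Big(\beta-\frac12\Big)\frac{\pi^2}{4N}+O(N^{-2}).$$

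Fix $N$ with $\Gamma>1$, and then $s\ge2$ with $\Gamma^{s-1}\ge24$. The expansion is uniform for bounded $\beta$. Hence, as $\alpha\downarrow1/3$, we can take $N$ of order $(\alpha-1/3)^{-1}$ and $s$ of order $(\alpha-1/3)^{-2}$.

Let $n=s+1$, let $e_0,\dots,e_s$ be the canonical basis, and put $w=e_s-e_0$, $L=(s-1)N$ and $T=L+3$. Define unit vectors $q_0=e_1,q_1,\dots,q_L=e_s$ by

$$q_{(i-1)N+j}=\cos(j\theta)\,e_i+\sin(j\theta)\,e_{i+1},\qquad1\le i<s,\quad0\le j\le N.$$

The last two cones are given in the statement, and the others are

$$C_0=\{x:x_0\le x_1,\ x_i\ge0\text{ for }i\ge1\},\qquad C_l=\operatorname{cone}\{-e_0,q_l,\dots,q_L\}\quad(1\le l\le L).$$

These cones are nested.

Start from $(v^{-2},v^{-1})=(w,0)$. Then $\hat v^0=\alpha(e_0-e_s)$ and $v^0=\frac\alpha2(e_0+e_1)$. For $1\le l\le L$, the cone $C_l$ is the orthogonal sum of $\mathbb R_-e_0$ and $C_l'=\operatorname{cone}\{q_l,\dots,q_L\}$, so the $e_0$-coordinate evolves separately. It equals $\alpha/2$ for $l=0$, vanishes for $l=1$, and is nonincreasing up to $l=L$. In particular

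$$\langle\hat v^{L+1},e_0\rangle\le0.\tag{1}$$

To describe the other coordinates, put $\sigma_{-1}=0$, $\sigma_0=\alpha/2$ and

$$\sigma_l-\sigma_{l-1}=\alpha(\sigma_{l-1}-\sigma_{l-2})+\alpha\tau_l\sigma_{l-2},\tag{2}$$

where $\tau_l=0$ if $l\equiv1\pmod N$ and $\tau_l=\tan^2\theta$ otherwise. By induction, $\sigma_l$ is nonnegative and nondecreasing.

*Claim 1. For $0\le l\le L$, the component of $v^l$ orthogonal to $e_0$ is $\sigma_l\cos^l\theta\;q_l$.*

This holds for $l=0$. Let $l=(i-1)N+j$ with $1\le j\le N$, assume the claim for smaller indices, and let $y$ be the component of $\hat v^l$ orthogonal to $e_0$. The vector $q'=-\sin(j\theta)e_i+\cos(j\theta)e_{i+1}$ is orthogonal to $q_l$ and satisfies $\langle q',q_h\rangle\ge0$ for all $h\ge l$. Moreover $q_{l-1}=\cos\theta\,q_l-\sin\theta\,q'$.

If $j\ge2$, then $q_{l-2}=\cos2\theta\,q_l-\sin2\theta\,q'$. Using $\cos2\theta=(1-\tan^2\theta)\cos^2\theta$ and (2), we obtain

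$$y=\sigma_l\cos^l\theta\;q_l-\cos^{l-1}\theta\,\sin\theta\,\big[(1+\alpha)\sigma_{l-1}-2\alpha\sigma_{l-2}\big]q',$$

and the bracket is nonnegative.

If $j=1$ and $l>1$, then $q_{l-2}=\cos\theta\,q_{l-1}+\sin\theta\,e_{i-1}$. Hence

$$y=\sigma_l\cos^l\theta\;q_l-\sigma_l\cos^{l-1}\theta\,\sin\theta\;q'+t\,e_{i-1}$$

for some real $t$, and $e_{i-1}$ is orthogonal to $C_l'$. For $l=1$ the same formula holds with $t=0$.

In all cases $y-\sigma_l\cos^l\theta\,q_l$ is orthogonal to $q_l$ and belongs to the polar cone of $C_l'$. This identifies $P_{C_l'}y$ and proves the claim.

*Claim 2. $\sigma_L\cos^L\theta\ge\frac\alpha2\Gamma^{s-1}$.*

Put $\psi_l=\sigma_l-\alpha\sigma_{l-1}$. By (2) we have $\psi_l=\psi_{l-1}+\alpha\tau_l\sigma_{l-2}$. Thus $\psi_l$ is nondecreasing, which gives $\sigma_{h+j}\ge(1+\alpha+\dots+\alpha^j)\psi_h$ for $h,j\ge0$. If $h$ is a multiple of $N$, it follows that

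$$\psi_{h+N}=\psi_h+\alpha\tan^2\theta\sum_{j=0}^{N-2}\sigma_{h+j}\ge\psi_h\Big[1+\beta\tan^2\theta\sum_{j=0}^{N-2}(1-\alpha^{j+1})\Big]\ge\frac{\Gamma\,\psi_h}{\cos^N\theta}.$$

Since $\psi_0=\alpha/2$ and $\sigma_L\ge\psi_L$, the claim follows.

Combining (1) with the two claims, we get

$$\langle\hat v^{L+1},w\rangle\ge\cos^L\theta\,\big[(1+\alpha)\sigma_L-\alpha\sigma_{L-1}\big]\ge\sigma_L\cos^L\theta>4=2\|w\|^2.$$

Therefore $v^{L+1}=Gw$ with $G>2$, and $v^{L+2}=0$. □

By continuity, there is a closed ball $U\subset\mathbb R^n\times\mathbb R^n$ with center $(w,0)$ and radius $\varrho\in(0,1/4]$ on which this period map has the form

$$\zeta\mapsto G(\zeta)\,(w,0),\qquad G(\zeta)>2.\tag{3}$$

Nonexpansive maps that converge pointwise converge uniformly on compact sets, and so do the corresponding period maps. We shall use this remark together with the following lemma.

**Lemma 1.** *Let $C$ be nonempty, closed and convex. Let $\varphi_j:\mathbb R^n\to[0,\infty)$ be convex functions which tend to $0$ pointwise on $C$, and to $\infty$ uniformly on compact sets disjoint from $C$. Then $\operatorname{prox}_{\varphi_j}\to P_C$ pointwise.*

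*Proof.* The points $x_j=\operatorname{prox}_{\varphi_j}(y)$ satisfy

$$\varphi_j(x_j)+\tfrac12\|x_j-y\|^2\le\varphi_j(P_Cy)+\tfrac12\operatorname{dist}(y,C)^2.$$

Hence they are bounded, and each of their cluster points lies in $C$ at distance at most $\operatorname{dist}(y,C)$ from $y$. □

In what follows, iteration $k$ imitates the projection with index $l(k)\in\{0,\dots,T-1\}$, where $l(k)\equiv k-2\pmod T$. One period thus takes $(u^{jT},u^{jT+1})$ to $(u^{(j+1)T},u^{(j+1)T+1})$.

### 2.2. Proof of Theorem 3

For $\xi>0$ let

$$\Phi(x)=\sum_{h=0}^{T-1}\xi^{2h}\operatorname{dist}(x,C_h)^2,\qquad\lambda_k=\xi^{-2l(k)-1}.$$

The gradient of $\Phi$ is Lipschitz, and $\Phi$ is strongly convex because $C_{T-1}=\{0\}$. In $\xi^{-2l-1}\Phi$, the terms with $h\le l$ vanish on $C_l$ and have weights tending to $\infty$ as $\xi\to0$. The other weights tend to $0$. By Lemma 1, the proximal map of this function tends to $P_{C_l}$.

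Fix $\xi$ so small that the period map is within $\varrho$ of (3) on $U$, and that the start $u^{-1}=u^0=w$ gives $\|u^1\|\le\varrho$. Then $(u^0,u^1)\in U$, and each $\zeta\in U$ is sent into $G(\zeta)U$. The period map is positively homogeneous, since $\Phi$ is positively homogeneous of degree two. By induction, $(u^{jT},u^{jT+1})\in t_jU$ for some $t_j\ge2^j$, so that $\|u^{jT}\|\ge2^j$. □

### 2.3. Proof of Theorem 1

Take a cube centered at $0$ which contains $w$ and all the points $v^0,\dots,v^L$ generated from $U$ by the projections $P_{C_l}$. For $l\le L$, let $B_l$ be the intersection of $C_l$ with this cube. Put $B_{T-2}=[0,w]$ and $B_{T-1}=\{0\}$. These polytopes are nested. By (3), the period map of the $P_{B_l}$ is constant on $U$, with value $(w,0)$.

Call a list of nonexpansive maps *trapping* if its period map sends $U$ into the interior of $U$. The list $(P_{B_l})$ is trapping. If a sequence of lists converges pointwise to a trapping list, then its terms are eventually trapping.

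*To prove failure it suffices to show that the proximal maps used in period $j$ form a trapping list for all $j\ge j_0$.* Indeed, each exact step $(u^{k-2},u^{k-1})\mapsto(u^{k-1},u^k)$ is continuous. It is also onto, since (IPE) can be solved for $u^{k-2}$. The starting pairs for which $(u^{j_0T},u^{j_0T+1})\in\operatorname{int}U$ therefore form a nonempty open set. For these pairs, $\|u^{jT}\|\ge1$ and $\|u^{jT+1}\|\le1/4$ for all $j\ge j_0$.

*Proof of* (i). Put $Q_l=B_l+(T-l)\delta[-1,1]^n$, with $\delta>0$ so small that $(P_{Q_l})$ is trapping. We have $0\in\operatorname{int}Q_{T-1}$ and $Q_{l+1}\subset\operatorname{int}Q_l$. The gauge $\gamma_l$ of $Q_l$ is a maximum of finitely many linear forms. Choose $\kappa\in(0,1)$ such that, on each $Q_l$,

$$\gamma_h\le1-\kappa\quad\text{for }h<l,\qquad\gamma_h\le1+1/\kappa\quad\text{for }h>l.$$

Let $\xi=\kappa^2/2$ and $\bar a_l=1+\eta-\eta\xi^l$, and define

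$$\Psi(x)=\max_{0\le h<T}\Big\{\frac{\eta\xi^h}{\kappa}\big(\gamma_h(x)-1\big)-\bar a_h\Big\}.$$

On $Q_l$, a term with $h<l$ is at most $-1-\eta\le-\bar a_l$. A term with $h>l$ is at most $-1-\eta+\eta(\xi^{h-1}/2+\xi^h)\le-\bar a_l$. The term with $h=l$ is at most $-\bar a_l$ exactly on $Q_l$. Hence

$$\{x:\Psi(x)\le-\bar a_l\}=Q_l.\tag{4}$$

Write $\Psi(x)=\max_i(A_ix-b_i)$ and take $c=0$. The feasible set $\{\Psi\le0\}$ is bounded, and $\Psi(0)<0$. If $\lambda>1$ and $r=\bar a_l/\ln\lambda$, then

$$\lambda f(x,r)=r\sum_i\exp[(A_ix-b_i+\bar a_l)/r].$$

By (4) and Lemma 1, the proximal map of this function tends to $P_{Q_l}$ as $\lambda\to\infty$. With $a_k=\bar a_{l(k)}$, all sufficiently late periods are therefore trapping, which proves (i). If a nonzero objective is preferred, one may append an independent variable $t\ge0$ with cost $t$. This does not affect the other coordinates.

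*Proof of* (ii). Let $\operatorname{dist}_1$ denote the $\ell^1$-distance, and put

$$\Phi_1(x)=\sum_{h=0}^{T-1}\xi^{2h}\operatorname{dist}_1(x,B_h),\qquad\bar\lambda_l=\xi^{-2l-1}.$$

As in Sect. 2.2, Lemma 1 allows us to fix $\xi>0$ so that the maps $R_l=\operatorname{prox}_{\bar\lambda_l\Phi_1}$ form a trapping list. The function $\Phi_1$ is polyhedral, nonnegative, and vanishes only at $0$. For $\delta>0$, the problem

$$\min_{x,t}\{t/\delta:\ \delta\Phi_1(x)\le t\}\tag{5}$$

is thus a strictly feasible linear program whose only optimal solution is the origin. Let $X$ be its feasible set and $c$ its cost vector, and put $R_l^\delta=P_X(\cdot-\bar\lambda_lc)$. The point $(x,t)=R_l^\delta(y,y')$ minimizes

$$\bar\lambda_lt/\delta+\tfrac12\|x-y\|^2+\tfrac12(t-y')^2$$

over $X$. Compare it with the feasible point $(R_ly,\delta\Phi_1(R_ly))$ and let $\delta\to0$. We obtain first $0\le t=O(\delta)$, and then

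$$\bar\lambda_l\Phi_1(x)+\tfrac12\|x-y\|^2\le\bar\lambda_l\Phi_1(R_ly)+\tfrac12\|R_ly-y\|^2+o(1).$$

By strong convexity, $R_l^\delta(y,y')\to(R_ly,0)$.

Now replace $U$ by the set of pairs whose $x$-parts form a point of $U$ and whose $t$-parts lie in $[-1,1]$. The list $(R_l^\delta)$ is trapping for some $\delta>0$, which we fix. For the program (5), Lemma 1 applied to the penalty term gives $\operatorname{prox}_{\bar\lambda_lf(\cdot,r)}\to R_l^\delta$ as $r\to0$. With $\lambda_k=\bar\lambda_{l(k)}$ and any $r_k\to0$, all sufficiently late periods are trapping. □

## 3. Proof of Theorem 2: convergence

### 3.1. A general convergence result

For a sequence $x^k$ in $\mathbb R^n$ we write

$$d^k=x^k-x^{k-1},\qquad g^k=\alpha d^{k-1}-d^k,\qquad p^k=x^k+\frac\alpha{1-\alpha}d^k.$$

These quantities satisfy

$$g^k=(1-\alpha)(p^{k-1}-p^k)=-(1-\alpha)d^k-\alpha(d^k-d^{k-1}).\tag{6}$$

The next result uses only sign information on $g^k$, expressed through the cones

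$$K(y)=\{A^{\mathrm T}\pi:\ \pi_i\,A_iy\ge0\text{ for all }i\}.$$

**Proposition 2.** *There is $\bar\alpha\in(1/3,2/5]$, depending only on $A$, with the following property. If $0\le\alpha\le\bar\alpha$ and $g^k\in K(y^k)$ for some sequence $y^k$ with $y^k-x^k\to0$, then $x^k$ converges.*

The cones $K(y)$ do not change when zero rows are deleted and the other rows are normalized. In this subsection we may therefore assume $\|A_i\|=1$. Put

$$E_k=(1-2\alpha)\|x^k\|^2+\alpha\|x^k+d^k\|^2.$$

Expanding the squares gives, for any sequence,

$$E_{k-1}-E_k=2\langle x^k,g^k\rangle+(1-3\alpha)\|d^k\|^2+\alpha\|d^k-d^{k-1}\|^2.\tag{7}$$

For $0\le\alpha\le2/5$ we also have

$$\tfrac15\|x^k\|^2\le E_k\le(\|x^k\|+\|d^k\|)^2,\qquad E_{k-1}-E_k\ge2\langle x^k,g^k\rangle-2\|g^k\|^2.\tag{8}$$

The last inequality follows from (7), because (6) yields

$$(3\alpha-1)\|d^k\|^2\le\tfrac{10}9\big(\|g^k\|^2+\alpha^2\|d^k-d^{k-1}\|^2\big).$$

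A *flat* is a subspace $\{x:A_ix=0\text{ for }i\in I\}$, where $I$ may be empty. In this section $N=m+1$, and

$$W_k=\{k-N+1,\dots,k\},\qquad D_k=\max_{l\in W_k}(\|d^l\|+\|g^l\|).$$

We need two lemmas, whose proofs are given after that of the proposition.

**Lemma 2.** *Let $F$ be a flat, $z\in F$ and $\omega>0$. Suppose that $|A_iz|\ge\omega$ for every row that does not vanish identically on $F$. If $\|y-z\|<\omega$ and $g\in K(y)$, then $\langle z,g\rangle\ge\omega\|P_Fg\|$.*

**Lemma 3.** *There are $\bar\alpha\in(1/3,2/5]$ and $\chi\in(0,1)$, depending only on $A$, such that the following holds for $0\le\alpha\le\bar\alpha$. If $g^l\in K(y^l)$ and $\|y^l-x^l\|\le\chi D_k$ for all $l\in W_k$, then $E_{k-N}-E_k\ge\chi D_k^2$.*

*Proof of Proposition 2.* Take $\bar\alpha$ and $\chi$ from Lemma 3, and put $\mathcal E_k=\sum_{l\in W_k}E_l$. For a subspace $F$, let $\mathcal E_k(F)$ be the same sum computed for the sequence $P_Fx^l$. It is nonnegative and additive over orthogonal decompositions of $F$.

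*Claim 1. $\mathcal E_k$ converges.*

Let $\kappa>0$ be a lower bound for the nonzero numbers $\|P_FA_i^{\mathrm T}\|$, with $F$ ranging over the flats. Choose $M>1$ such that

$$\kappa\Big(\sqrt{(M^2-1)/N}-N/\chi\Big)\ge4/\chi.$$

For $\delta>0$ define

$$V_k=\max_{F\text{ flat}}\Big\{\mathcal E_k(F)+\big(\delta M^{\operatorname{codim}F}\big)^2\Big\}.$$

Then $0\le V_k-\mathcal E_k\le\delta^2M^{2n}$. Since $\delta$ is arbitrary, it suffices to prove that $V_k\le V_{k-1}$ whenever $\|y^l-x^l\|\le\delta$ for all $l\in W_k$. Let $F$ attain the maximum in $V_k$, and put $\gamma=\delta M^{\operatorname{codim}F}\ge\delta$.

If $\chi D_k\ge\gamma$, Lemma 3 gives $\mathcal E_{k-1}-\mathcal E_k=E_{k-N}-E_k\ge\gamma^2$. Hence

$$V_k\le\mathcal E_k+\gamma^2\le\mathcal E_{k-1}\le V_{k-1}.$$

Suppose now that $D_k<\gamma/\chi$, and fix $l\in W_k$. Comparing $F$ with the flat $\mathbb R^n$ gives $\mathcal E_k(F^\perp)\le\gamma^2$. By (8),

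$$\|y^l-P_Fx^l\|\le\delta+\sqrt5\,\gamma<4\gamma.$$

Let $A_i$ be a row that does not vanish on $F$, and let $a=P_FA_i^{\mathrm T}/\|P_FA_i^{\mathrm T}\|$. Then $F$ is the orthogonal sum of $\mathbb Ra$ and the flat $F\cap\ker A_i$. Comparing $F$ with this flat and using (8), we find

$$(M^2-1)\gamma^2\le\mathcal E_k(\mathbb Ra)\le N\big(|\langle a,x^l\rangle|+ND_k\big)^2.$$

The choice of $M$ now gives $|A_iP_Fx^l|\ge\kappa|\langle a,x^l\rangle|\ge4\gamma/\chi$. We may thus apply Lemma 2 with $z=P_Fx^l$ and $\omega=4\gamma/\chi$. Since $\|g^l\|\le D_k\le\omega$, we obtain

$$\langle P_Fx^l,P_Fg^l\rangle\ge\omega\|P_Fg^l\|\ge\|P_Fg^l\|^2.$$

Apply (8) to the projected sequence and sum over $l\in W_k$. This gives $\mathcal E_k(F)\le\mathcal E_{k-1}(F)$, and again $V_k\le V_{k-1}$.

*Claim 2. $x^k$ converges.*

By Claim 1, the sequence $x^k$ is bounded and $E_{k-N}-E_k\to0$. Since $y^k-x^k\to0$, Lemma 3 forces $D_k\to0$. It follows that $\mathcal E_k-N(1-\alpha)\|x^k\|^2\to0$, so $\|x^k\|$ converges. Moreover $p^k-x^k\to0$ and $p^k-p^{k-1}\to0$.

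Among the cluster points of $p^k$, choose a point $z$ at which the fewest rows vanish, and let $F$ be the flat defined by those rows. Let $\omega>0$ be a lower bound for the nonzero numbers $|A_iz|$. Suppose that $p^k$ does not tend to $z$. Then, for some $\epsilon\in(0,\omega)$, we have $\|p^k-z\|>\epsilon$ infinitely often.

Choose $k_j\to\infty$ with $p^{k_j}\to z$, and let $l_j$ be the first index after $k_j$ with $\|p^{l_j}-z\|>\epsilon$. Along a subsequence, $p^{l_j}\to z'$ with $\|z'-z\|=\epsilon$. A row that is nonzero at $z$ is also nonzero at $z'$, so the choice of $z$ implies $z'\in F$. For large $j$, Lemma 2 applies to $y^k$ and $g^k$ for all $k_j<k\le l_j$. Summing over these indices, using (6) and passing to the limit, we get

$$\langle z,z-z'\rangle\ge\omega\|P_F(z-z')\|=\omega\epsilon.$$

But $\|z\|=\|z'\|$, so the left side equals $\epsilon^2/2$. This contradicts $\epsilon<\omega$. □

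*Proof of Lemma 2.* Write $g=A^{\mathrm T}\pi$ as in the definition of $K(y)$, and let $J$ index the rows that do not vanish on $F$. For $i\in J$, the numbers $A_iy$ and $A_iz$ are nonzero and have the same sign. Therefore

$$\langle z,g\rangle=\sum_{i\in J}\pi_iA_iz\ge\omega\sum_{i\in J}|\pi_i|\ge\omega\|P_Fg\|.\qquad\square$$

*Proof of Lemma 3.* We may take $k=N$. If the lemma is false, then for each large $j$ there is a counterexample with $\chi=1/j$ and $0\le\alpha\le1/3+1/j$. It has $D_N>0$, and by homogeneity we may assume $D_N=1$. We omit the index $j$, and all limits below are taken as $j\to\infty$. Along a subsequence, $\alpha\to\alpha_*\le1/3$, while $d^l\to\bar d^l$ and $g^l\to\bar g^l$ for $1\le l\le N$. By (7),

$$\sum_{l=1}^N\Big[2\langle y^l,g^l\rangle+(1-3\alpha)\|d^l\|^2+\alpha\|d^l-d^{l-1}\|^2\Big]\le\frac{2N+1}j.$$

The first and third terms in each bracket are nonnegative, and the second is at least $-3/j$. Hence all of them tend to $0$.

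From the third terms and (6) we get $\bar g^l=-(1-\alpha_*)\bar d^l$. As $D_N=1$, some $\bar d^l$ is nonzero, and the second terms give $\alpha_*=1/3$. The third terms then show that $\bar d^1=\dots=\bar d^N=:d\ne0$.

By Carathéodory's theorem for cones, we can write $g^l=A^{\mathrm T}\pi^l$ with $\pi_i^lA_iy^l\ge0$ and with linearly independent rows in the support of $\pi^l$. The vectors $\pi^l$ are then bounded, so we may assume $\pi^l\to\bar\pi^l$. Since $\langle\bar g^l,d\rangle\ne0$, for each $l$ there is an index $i$ with $\bar\pi^l_i\ne0$ and $A_id\ne0$. For this index,

$$0\le\pi_i^lA_iy^l\le\langle y^l,g^l\rangle\to0,$$

and consequently $A_ix^l\to0$. Because $N>m$, the same index $i$ occurs for two values $l<l'$. This is impossible, since $A_i(x^{l'}-x^l)\to(l'-l)A_id\ne0$. □

### 3.2. Proof of Theorem 2

For the exact method put $x^k=u^k-x^*$ and $y^k=u^k-x(r_k)$, so that $y^k-x^k\to0$. Since $\nabla f(x(r_k),r_k)=0$ and the exponential is increasing,

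$$g^k=\lambda_k\big[\nabla f(u^k,r_k)-\nabla f(x(r_k),r_k)\big]\in K(y^k).\tag{9}$$

We first check, for any $\alpha\in[0,1)$, that the limit $u^\infty$ of a convergent exact sequence is optimal. With $z=u^\infty-x^*$ and $\mu_i^k=\exp[(A_iu^k-b_i)/r_k]$, we have

$$\langle g^k,z\rangle/\lambda_k=c^{\mathrm T}z+\sum_i\mu_i^kA_iz.$$

If $A_iz<0$, then $A_iu^\infty<b_i$ and $\mu_i^k\to0$. Hence the right side tends to $\infty$ when $u^\infty$ is infeasible. Its lower limit is at least $c^{\mathrm T}z>0$ when $u^\infty$ is feasible but not optimal. In either case (b) gives $\sum\langle g^k,z\rangle=\infty$, whereas $\sum g^k$ converges by (6). Thus $u^\infty\in S(P)$.

*Case* (ii). This now follows from (9) and Proposition 2.

*Case* (i). Fix $j$, and let $\bar u^k$, $k\ge j-1$, be the exact sequence that agrees with $u^k$ at $k=j-1$ and $k=j$. By case (ii), it converges to a point of $S(P)$. We apply (7) to $x^k=u^k-\bar u^k$. Adding the two subgradient inequalities gives

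$$\langle x^k,g^k\rangle\ge-\lambda_k(\varepsilon_k+\|\nu^k\|\|x^k\|).$$

Since $\alpha\le1/3$, we have

$$E_j=0,\qquad\|x^k\|^2\le3E_k,\qquad E_k\le E_{k-1}+2\lambda_k(\varepsilon_k+\|\nu^k\|\|x^k\|)\quad(k>j).$$

Therefore $R=\max_{j\le l\le k}\|x^l\|$ satisfies

$$R^2\le6(1+R)\sum_{l>j}\lambda_l(\varepsilon_l+\|\nu^l\|).$$

By (c), $\sup_{k\ge j}\|u^k-\bar u^k\|$ tends to $0$ as $j\to\infty$. Thus $u^k$ is a Cauchy sequence, and its limit belongs to $S(P)$.

*Case* (iii). We return to the notation of (9), with $\lambda_k=\lambda$. It suffices to prove that $d^k\to0$. Indeed, we then have $p^k-y^k\to0$ and $p^{k-1}-p^k\in K(y^k)$, so Proposition 2 with $\alpha=0$ applies to $p^k$.

Let $X$ be the feasible set, $v$ the optimal value, and $\rho_k=\operatorname{dist}(u^k,X)$. By Hoffman's bound [11], the distance to the solution set of a consistent system of linear inequalities is at most a constant times the norm of the violation. As $r\exp(t/r)\ge t_+^2/(2r)$, there is $h>0$ such that $f(u^k,r_k)\ge c^{\mathrm T}u^k+h\rho_k^2/r_k$. For $z\in X$ we have $f(z,r_k)\le c^{\mathrm T}z+mr_k$, so convexity gives

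$$\lambda\big[c^{\mathrm T}(u^k-z)+h\rho_k^2/r_k-mr_k\big]\le\langle g^k,u^k-z\rangle\qquad(z\in X).\tag{10}$$

Taking $z=P_Xu^k$, we obtain a quadratic inequality for $\rho_k/r_k$. It yields a constant $C$ such that

$$\rho_k\le Cr_k(1+\|g^k\|).\tag{11}$$

Taking $z=P_Xu^{k-1}$, we obtain

$$\lambda c^{\mathrm T}d^k\le\frac\alpha2\big(\|d^{k-1}\|^2-\|d^k\|^2\big)-(1-\alpha)\|d^k\|^2+\lambda mr_k+(\lambda\|c\|+\|g^k\|)\rho_{k-1}.$$

Put $\tau=(1-\alpha)/3$, $\Sigma_k=\|d^k\|^2+\|d^{k-1}\|^2+\|d^{k-2}\|^2$, and

$$H_k=\lambda(c^{\mathrm T}u^k-v)+\Big(\frac\alpha2+2\tau\Big)\|d^k\|^2+\tau\|d^{k-1}\|^2.$$

The last inequality and (11) imply $H_k-H_{k-1}\le-\tau\Sigma_k+o(1)(1+\Sigma_k)$. Hence, for large $k$,

$$H_k-H_{k-1}\le-\frac\tau2\Sigma_k+o(1).\tag{12}$$

Also $\liminf H_k\ge0$, by (11) and the inequality $c^{\mathrm T}u^k\ge v-\|c\|\rho_k$.

We claim that $H_k$ converges. This is clear if $H_k$ is eventually nonincreasing. Otherwise, consider the infinitely many indices with $H_k>H_{k-1}$. Along them $\Sigma_k\to0$ by (12), so $g^k\to0$ and $\rho_k\to0$. Use (10) with $z=P_{S(P)}u^k$, together with Hoffman's bound for $S(P)$. For some constant $C'$ this gives

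$$\lambda(c^{\mathrm T}u^k-v)\le\lambda mr_k+C'\|g^k\|\big[\rho_k+(c^{\mathrm T}u^k-v)_+\big].$$

Thus $\limsup H_k\le0$ along these indices. Since $H_k$ does not increase at the other indices, the whole sequence tends to $0$, which proves the claim.

Finally, (12) and the convergence of $H_k$ give $\Sigma_k\to0$. Hence $d^k\to0$, as required. □
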